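\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[utf8]{inputenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\renewcommand{\Pr}{\mathbb{P}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\title{Testing the stationarity of a time series\\ under strong mixing without a rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that strict stationarity can be tested under strong mixing alone, with no mixing rate and no limit theorem for the test statistic. The sample is cut into a fixed number of separated blocks. Rank-based cumulative sum statistics for the marginal distribution and for the autocopulas of all orders are slightly randomized, calibrated by permuting the blocks, and combined. The resulting p-value is asymptotically uniform for every stationary strongly mixing series. Power is studied for piecewise stationary series with continuous margins whose regimes each occupy at least a given fraction of the sample. With enough blocks, the test detects every fixed change between ergodic regimes. It also attains, up to constants, the minimax separation rate in a Cram\'er--von Mises distance for all decays of the mixing coefficients at once. We determine that rate. Finally, we prove that strong mixing cannot be replaced by ergodicity, that the restriction on the lengths of the regimes cannot be dropped, and that the constancy of the $h$-dimensional distributions for a fixed $h$, unlike stationarity itself, cannot be tested consistently when no mixing rate is imposed.
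\end{abstract}

\section{Introduction}

Most methods of time series analysis presuppose stationarity, and many tests of that hypothesis are available. They can be sorted by the way their critical values are obtained. A first group estimates a Gaussian approximation, usually by resampling (see, e.g., Inoue, 2001; Preu{\ss} et al., 2013; B\"ucher et al., 2019; Cai et al., 2026). A second group relies on devices that require less knowledge of the limit, such as self-normalization (Shao and Zhang, 2010), subsampling (Politis and Romano, 1994) or the comparison of a few long blocks (Ibragimov and M\"uller, 2010; Canay et al., 2017). In both groups, validity rests on a limit theorem, which is either assumed or derived from a quantitative bound on the serial dependence. A rejection is therefore evidence against stationarity only for someone who accepts that further assumption.

Our starting point is the work of B\"ucher, Fermanian and Kojadinovic (2019), hereafter BFK. Given observations $X_1,\dots,X_n$ and an embedding dimension $h$, they target departures from
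\begin{equation}\label{eq:H0h}
H_0^{(h)}: \text{ the vectors } (X_t,\dots,X_{t+h-1}),\ 1\le t\le n-h+1, \text{ have the same law}.
\end{equation}
To that end, they combine a cumulative sum (CUSUM) test for the marginal distribution function (d.f.) with one for the copula of these vectors, called the autocopula. Recall that the strong mixing coefficients of a stationary series are
\[
\alpha_q=\sup\big\{|\Pr(A\cap B)-\Pr(A)\Pr(B)| : A\in\sigma(X_t,t\le0),\ B\in\sigma(X_t,t\ge q)\big\},\qquad q\ge1,
\]
and that the series is strongly mixing if $\alpha_q\to0$. BFK justify their test when $\alpha_q=O(q^{-c})$ for some $c>3+3h/2$, the autocopula is smooth, and the limit of the combined statistic has a continuous d.f. They leave open how $h$ should be chosen, and they stress that their test is one of stationarity and not of~\eqref{eq:H0h}.

This raises a basic question. Is there a test that holds its level for \emph{every} stationary strongly mixing series and reacts to a change in \emph{any} finite-dimensional distribution? If so, how much power does it lose by not knowing the mixing rate? A better central limit theorem cannot settle the matter, since that theorem fails for some bounded strongly mixing sequences (Davydov, 1973). Results for wider classes are not encouraging either. For ergodic series, a change known to exist can be located (Ryabko and Ryabko, 2010), but one cannot decide whether two samples come from the same process (Ryabko, 2010), nor whether two processes are independent (Yao, 2026).

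We answer the question as follows.
\begin{enumerate}[(1)]
\item There is a randomized rank-based test whose p-value is asymptotically uniform for every stationary strongly mixing series (Theorem~\ref{thm:level}).
\item Consider piecewise stationary alternatives with continuous margins and regimes of length at least $\theta n$, for a given $\theta\in(0,1/3]$. The test can be made consistent against every fixed change between ergodic regimes. If the regimes satisfy $\alpha_q\le a_q$, where $1=a_0\ge a_1\ge\cdots\to0$, it detects changes whose Cram\'er--von Mises size is a large multiple of
\begin{equation}\label{eq:rho}
\rho_n(a)=\inf_{q\ge1}\bigg\{\Big(\frac1n\sum_{i=0}^{q-1}a_i\Big)^{1/2}+a_q\bigg\}.
\end{equation}
The test does not depend on $a$, and no test has a better rate even if $a$ is known (Theorems~\ref{thm:power} and~\ref{thm:lower}).
\item A test consistent against those alternatives cannot hold a level below $1-2\theta$ for all ergodic series, and cannot be a valid test of~\eqref{eq:H0h} for all strongly mixing regimes. No test that is valid under strong mixing alone is consistent for all $\theta>0$ at once (Theorem~\ref{thm:impossible}).
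\end{enumerate}
We know of no earlier consistent test of stationarity that has been shown to hold its level under strong mixing alone.

The ingredients of the procedure are familiar. Block permutations were used in change-point analysis by Kirch (2007), and the way we combine p-values is that of Pesarin (2001) and BFK. The closest validity result is that of Canay et al.\ (2017), which requires the block summaries to converge to a limit with the relevant symmetry. Under absolute regularity, one could do without a limit by coupling the blocks with independent ones (Berbee, 1979; Yu, 1994). Under strong mixing, even an approximate coupling may fail to exist for summaries with values in a Hilbert space (Dehling, 1983). Our main technical result, Theorem~\ref{thm:decouple}, shows that the \emph{ratios of the distances} between such summaries nevertheless behave as if the blocks were independent. It needs no moment, tightness or dimension condition. The separation of margin and autocopula proposed by BFK is what makes it applicable to ranks: the autocopula of a block depends on that block alone, so that observations from different blocks have to be compared only in dimension one.

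Section~\ref{sec:general} describes the general procedure and establishes its validity. Section~\ref{sec:rank} defines the rank-based test and studies its power. Section~\ref{sec:limits} contains the impossibility results, and Section~\ref{sec:conc} concludes. Auxiliary results and proofs are gathered in two appendices. Throughout, stationary means strictly stationary, `$\leadsto$' denotes weak convergence, and $\beta_q\ge\alpha_q$ is the coefficient of absolute regularity, that is, the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge q}$ and the product of their laws. The letter $C$, without superscript or subscript, denotes a constant that may change from line to line.

\section{A general procedure to combine dependent tests based on block permutations}
\label{sec:general}

Fix a number of blocks $K\ge2$. Choose a gap $g=g_n$ with $1\le g\le\ip{n/K}/2$, let $m=\ip{n/K}-g$, and define the blocks
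\[
Z_k=(X_{(k-1)(m+g)+1},\dots,X_{(k-1)(m+g)+m}),\qquad k\in\{1,\dots,K\}.
\]
Each component test is based on a discrepancy $D(z,z')$ between two blocks $z,z'\in\R^m$. For two quantile functions $Q,Q'$, let
\begin{equation}\label{eq:Delta}
\Delta(Q,Q')=\iint_{0<u<v<1}2(v-u)\big[\1\{Q(v)<Q'(u)\}+\1\{Q'(v)<Q(u)\}\big]\,du\,dv.
\end{equation}
This is a version of the two-sample Cram\'er--von Mises criterion of Lehmann (1951). Indeed, let $G,G'$ be the corresponding d.f.s and suppose that $G$ is continuous. Integrating out the argument of $Q'$ in each term gives
\begin{equation}\label{eq:cvm}
\Delta(Q,Q')=\int_0^1\{G'(Q(u))-u\}^2\,du=\int(G'-G)^2\,dG.
\end{equation}

\begin{cond}\label{cond:D}
The discrepancy has one of the following forms:
\begin{enumerate}[(i)]
\item $D(z,z')=\|V(z)-V(z')\|^2$, where $V$ is a measurable map into a separable Hilbert space;
\item $D(z,z')=\Delta(Q_z,Q_{z'})$, where $Q_z$ is a quantile function and $(z,u)\mapsto Q_z(u)$ is measurable.
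\end{enumerate}
\end{cond}

The maps and the Hilbert space may depend on $n$ in any way. We also write $D$ for the matrix with entries $D_{kl}=D(Z_k,Z_l)$. For a $K\times K$ matrix $A$, let $|A|=\sum_{k,l}|A_{kl}|$ and $\bar A=A/|A|$, with $\bar 0=0$. For a permutation $\pi$ of $\{1,\dots,K\}$, let $A^\pi=(A_{\pi(k)\pi(l)})_{k,l}$. With $c_k\in\R^K$ the vector with entries $\1(l\le k)-k/K$, $l\le K$, the CUSUM statistic is
\[
T(D)=K\max_{0\le k\le K}|c_k^\top\bar Dc_k|.
\]
In case (i), with $V_k=V(Z_k)$ and $V_\bullet$ the average of the $V_k$, it equals
\[
\max_k\Big\|\sum_{l\le k}(V_l-V_\bullet)\Big\|^2\Big/\sum_{l\le K}\|V_l-V_\bullet\|^2 .
\]

Given $r$ discrepancies $D_1,\dots,D_r$, a combining function $\psi:(0,1]^r\to\R$ and a small constant $\eta\in(0,1]$, the procedure is as follows. The variables $U$ and $U_{j,\pi}$ are standard uniform, independent of each other and of the data.
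\begin{enumerate}
\item For every $j\le r$ and every permutation $\pi$, compute $T_j(\pi)=T(D_j^\pi)+\eta U_{j,\pi}$.
\item Compute the component p-values $p_j(\pi)=\#\{\pi':T_j(\pi')\ge T_j(\pi)\}/K!$.
\item Compute $W(\pi)=\psi\{p_1(\pi),\dots,p_r(\pi)\}$.
\item With $\id$ the identity, the global p-value is
\[
\hat p_n=\big[\#\{\pi:W(\pi)>W(\id)\}+U\,\#\{\pi:W(\pi)=W(\id)\}\big]/K!.
\]
\end{enumerate}

The following result is proved in Appendix~\ref{app:proofs}, as are all the results of Sections~\ref{sec:general}--\ref{sec:limits}.

\begin{thm}\label{thm:level}
For every $\eps>0$ there is an $\alpha^*>0$, depending only on $\eps,K,r$ and $\eta$, with the following property. For all $n$, $g$ and $\psi$, all discrepancies satisfying Condition~\ref{cond:D}, and every stationary series with $\alpha_g\le\alpha^*$,
\[
\sup_{\gamma\in[0,1]}|\Pr(\hat p_n\le\gamma)-\gamma|\le\eps .
\]
In particular, if $K,r,\eta$ are fixed and $g_n\to\infty$, then $\hat p_n\leadsto\mathrm{Uniform}(0,1)$ for every stationary strongly mixing series. The convergence is uniform over any class of series whose mixing coefficients tend to zero uniformly.
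\end{thm}

For instance, one may combine tests based on the means, variances and autocovariances of the blocks. This gives an analogue of the second-order test of BFK that holds its asymptotic level even when the series has no finite moment.

Theorem~\ref{thm:level} follows from a statement that does not involve time. Let $Z_1,\dots,Z_K$ be any identically distributed blocks, let $\tilde Z_1,\dots,\tilde Z_K$ be independent with the same marginal law, and let
\begin{equation}\label{eq:kappa}
\kappa=\sup_{A_1,\dots,A_K}\Big|\Pr(Z_1\in A_1,\dots,Z_K\in A_K)-\prod_{k=1}^K\Pr(Z_k\in A_k)\Big|,
\end{equation}
the supremum being over measurable sets. Write $\Phi(Z)=(\bar D_1,\dots,\bar D_r)$ for the normalized matrices computed from $Z_1,\dots,Z_K$.

\begin{thm}\label{thm:decouple}
For every $\eps>0$ there is a $\kappa^*>0$, depending only on $\eps,K$ and $r$, such that, under Condition~\ref{cond:D}, $\kappa\le\kappa^*$ implies
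\[
|\Ex\Psi\{\Phi(Z)\}-\Ex\Psi\{\Phi(\tilde Z)\}|\le\eps
\]
for every $[0,1]$-valued function $\Psi$ of $r$ matrices that is $1$-Lipschitz for the norm $\sum_j|A_j|$.
\end{thm}

Let us comment on these results. First, Theorem~\ref{thm:decouple} is false in total variation, which is the reason for the perturbation in Step~1. Let $K\ge4$ be even, and let $N_1,\dots,N_K,N',N''$ be independent standard normal vectors in $\R^m$. Put $Z_k=\sqrt{1-s}\,N_k+\sqrt s\,N'$ for $k\le K/2$, and use $N''$ in place of $N'$ for $k>K/2$. The maximal correlation between one block and the others is at most $\sqrt s$, so $\kappa\le K\sqrt s$ for all $m$. Yet, for any $s>0$, the Euclidean distances identify the two halves with probability tending to one as $m\to\infty$. With $\eta=0$, the p-value of the corresponding test is then at most $2/\binom{K}{K/2}$.

Second, the supremum in Theorem~\ref{thm:level} is always at most $(K-1)\beta_g$, by the usual coupling. This explicit bound is the one to use for absolutely regular series.

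Third, the $K!$ permutations may be replaced by the identity and $M$ independent uniform permutations, each with its own perturbations. Theorem~\ref{thm:level} and its proof remain valid, with $\alpha^*$ depending also on $M$.

\section{A rank-based combined test sensitive to changes in any finite-dimensional distribution}
\label{sec:rank}

\subsection{Test statistics}

For a block $z\in\R^m$, let $Q_z$ be its empirical quantile function. For $h\le m$, let $F_z^{(h)}$ be the empirical d.f.\ of its $m-h+1$ windows $(z_t,\dots,z_{t+h-1})$, and let
\[
C_z^{(h)}(u)=F_z^{(h)}\{Q_z(u_1),\dots,Q_z(u_h)\},\qquad u\in(0,1)^h,
\]
be its empirical autocopula. Put $C_z^{(h)}=0$ for $h>m$. Fix weights $w_h\ge0$, $h\ge2$, with $\sum_hh^2w_h<\infty$, and let $\|\cdot\|_2$ be the norm of $L^2((0,1)^h)$ for the Lebesgue measure. We apply the procedure of Section~\ref{sec:general} to
\[
D_1(z,z')=\Delta(Q_z,Q_{z'}),\qquad D_2(z,z')=\sum_{h\ge2}w_h^2\,\|C_z^{(h)}-C_{z'}^{(h)}\|_2^2,
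\]
with Fisher's combining function $\psi(p_1,p_2)=-\log p_1-\log p_2$. In this section, $\hat p_n$ is the resulting p-value. It depends on the data only through their ranks. Both discrepancies satisfy Condition~\ref{cond:D}, so Theorem~\ref{thm:level} applies, ties being allowed. A single nonzero weight gives a blockwise analogue of the test of BFK. With all weights positive, no embedding dimension has to be selected.

\subsection{Power}

Let $P,P'$ be the laws of two stationary series with continuous marginal d.f.s $G,G'$ and autocopulas $C^{(h)},C'^{(h)}$. Define
\[
d_1(P,P')^2=\int(G'-G)^2\,dG,\qquad d_2(P,P')^2=\sum_{h\ge2}w_h^2\,\|C'^{(h)}-C^{(h)}\|_2^2,
\]
and $d=\max(d_1,d_2)$. By~\eqref{eq:cvm}, $d$ is symmetric. If all weights are positive, $d(P,P')=0$ only when $P=P'$. We call $a=(a_q)_{q\ge0}$ a \emph{rate} if $1=a_0\ge a_1\ge\cdots\to0$. We write $\M(a)$ for the set of stationary laws with a continuous margin and $\alpha_q\le a_q$ for all $q\ge1$.

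\begin{cond}\label{cond:alt}
The set $\{1,\dots,n\}$ is divided into $J\ge2$ intervals, called regimes, of length at least $\theta n$. On the $i$th regime, the observations are a stretch from a stationary law $P_i$ with a continuous margin. The size of the change, $\delta=\max_{i,i'}d(P_i,P_{i'})$, is positive.
\end{cond}

The number and positions of the regimes are unknown. The dependence between them is arbitrary, and the autocopulas need not be smooth.

\begin{thm}\label{thm:power}
Fix $\theta\in(0,1/3]$, $\gamma\in(0,1)$ and the weights. There is a $K_0$, depending only on these, such that the following holds for every fixed $K\ge K_0$ under Condition~\ref{cond:alt}.
\begin{enumerate}[(a)]
\item There is a constant $C$, depending only on $K$ and the weights, such that, for every rate $a$ and every $n\ge K^2$, if $P_1,\dots,P_J\in\M(a)$, then
\[
\Pr(\hat p_n>\gamma)\le C\rho_n(a)/\delta .
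\]
\item If $P_1,\dots,P_J$ are ergodic and do not depend on $n$, then $\Pr(\hat p_n\le\gamma)\to1$.
\end{enumerate}
\end{thm}

\subsection{Optimality}

The next result shows that $\rho_n(a)$ in~\eqref{eq:rho} cannot be improved by any test, rank-based or not, even if the rate and the position of the change are known.

\begin{thm}\label{thm:lower}
Let $a$ be a rate, $n\ge2$ and $s\in(0,1)$. There are $P,P'\in\M(a)$ with $d_1(P,P')\ge s\rho_n(a)/64$, and a sample of size $n$ that changes from $P$ to $P'$ after time $\ip{n/2}$, whose law is within total variation distance $2s$ of that of a stationary sample from $P$. Both $P$ and $P'$ even satisfy $\beta_q\le a_q$ for all $q\ge1$.
\end{thm}

Thus every test of level $\gamma$ on $\M(a)$ has power at most $\gamma+2s$ against some change of size at least $s\rho_n(a)/64$. Together with Theorems~\ref{thm:level} and~\ref{thm:power}, this identifies $\rho_n(a)$ as the minimax separation rate for $d$, and shows that one test attains it for all $a$, with constants that do not depend on $a$. Some orders of magnitude are
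\[
\begin{array}{c|cccc}
a_q&\text{summable}&1/q&q^{-c},\ 0<c<1&1/\log q\\ \hline
\rho_n(a)&n^{-1/2}&(n^{-1}\log n)^{1/2}&n^{-c/(1+c)}&1/\log n
\end{array}
\]
The exponent $c/(1+c)$ is known from the study of empirical processes of absolutely regular sequences (Yu, 1994; Deb and Mukherjee, 2024).

\subsection{On the choice of the number of blocks}

When a functional central limit theorem does hold, a component test with many blocks loses arbitrarily little against the CUSUM test with known null distribution. Let $\mathbb B$ be a nonzero Brownian motion in a separable Hilbert space, and let $f$ be a bounded measurable function from $[0,1]$ to that space, representing a local alternative. Put
\[
\mathbb Y(s)=\mathbb B(s)+\int_0^sf,\qquad S_f=\sup_{s\in[0,1]}\|\mathbb Y(s)-s\mathbb Y(1)\|^2,\qquad \bar F(x)=\Pr(S_0\ge x).
\]

\begin{prop}\label{prop:eff}
Let $r=1$ and let $\psi$ be strictly decreasing. Assume that, for every $K$, there are constants $\lambda_n>0$ such that $\lambda_nD_1\leadsto(\|Y_k-Y_l\|^2)_{k,l}$, where $Y_k=\mathbb Y(k/K)-\mathbb Y\{(k-1)/K\}$. Then $\hat p_n\leadsto\bar F(S_f)$ as $n\to\infty$ followed by $K\to\infty$ and $\eta\to0$.
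\end{prop}

The order of the limits matters. Part (b) of the next theorem shows that a test that is valid under strong mixing alone must have a limited resolution in time.

\section{What cannot be tested}
\label{sec:limits}

Let $\chi_n:\R^n\to[0,1]$ be any sequence of tests, and write $\Ex\chi_n$ for the probability of rejection. The sequence is consistent against a model if $\Ex\chi_n\to1$ under it. In parts (a) and (b) below, we only ask for consistency against level shifts
\begin{equation}\label{eq:shift}
X_t=X'_t+b(t/n),\qquad t\in\{1,\dots,n\},
\end{equation}
where $X'$ is any stationary finitely dependent series with a continuous margin, and $b$ is a right-continuous step function on $[0,1]$.

\begin{thm}\label{thm:impossible}
\begin{enumerate}[(a)]
\item Let $\theta\in(0,1/2)$. Assume that $\chi_n$ is consistent against~\eqref{eq:shift} whenever $b$ has a single jump, located in $(\theta,1-\theta)$. Then $\limsup_n\Ex\chi_n\ge1-2\theta$ for some stationary ergodic series of the form $X_t=H(\zeta_t,\zeta_{t-1},\dots)$, with i.i.d.\ $\zeta_t$.
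\item Assume that $\chi_n$ is consistent against~\eqref{eq:shift} whenever $b$ has at least one jump in $(0,1)$. Then $\limsup_n\Ex\chi_n=1$ for some stationary absolutely regular series.
\item Let $h\ge1$. Assume that $\chi_n$ is consistent whenever the first $\ip{n/2}$ observations and the remaining ones are stretches from two fixed stationary series with distinct continuous margins and geometrically decreasing $\beta_q$, whatever the dependence between the two halves. Then $\limsup_n\Ex\chi_n=1$ for some sequence of samples that all satisfy $H_0^{(h)}$ and whose halves are stretches from two fixed stationary absolutely regular series.
\end{enumerate}
All the series constructed have continuous margins.
\end{thm}

Part (a) is a change-point counterpart of the theorem of Ryabko (2010), and all three proofs follow his diagonal strategy. Part (c), like Theorem~\ref{thm:lower}, also hides probability mass in events too rare to be observed, as in Bahadur and Savage (1956).

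Part (b) applies to the d.f.-based multiplier test of BFK with any deterministic bandwidth $\ell_n=o(n)$. Under~\eqref{eq:shift}, their statistic divided by $n$ has a positive limit. Its replicates are $o_\Pr(n)$, because the multiplier sums have conditional variance $O(n\ell_n)$ and the supremum over time can be approximated on a finite grid. The mixing rate in their results therefore cannot simply be removed.

Part (c) gives a precise form to the warning of BFK that their test should not be read as a test of $H_0^{(h)}$. When no rate is imposed, no consistent test can be read in that way. Strict stationarity, which is the intersection of all the $H_0^{(h)}$, is testable, although none of these hypotheses is.

\section{Concluding remarks}
\label{sec:conc}

For regimes that occupy a given fraction of the sample, ignoring the mixing rate affects neither the asymptotic level nor the order of the detectable changes. Our proofs give very poor values for $\alpha^*$ and $K_0$, and we have not carried out simulations. The practical choice of $K$, $g$, $\eta$ and the weights remains to be studied.

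The proof of Theorem~\ref{thm:level} does not use the fact that the observations are real. For multivariate series, any finite collection of tests for the margins and for contemporary, serial or cross-serial copulas can thus be combined without affecting the asymptotic level, provided that each satisfies Condition~\ref{cond:D}. The proof does use the quadratic nature of the discrepancies. We do not know whether a test valid under strong mixing alone can be rate-optimal in the Kolmogorov distance.

\appendix

\section{Auxiliary results}
\label{app:aux}

\subsection{Comparisons between blocks}

The plan for Theorem~\ref{thm:decouple} is to compute $\bar D$ approximately from a bounded number of comparisons between numbers that each depend on a single block, and to show that such comparisons cannot distinguish $Z$ from $\tilde Z$. That closeness on product sets controls whatever can be computed with little communication is the principle of the discrepancy method in communication complexity (Kushilevitz and Nisan, 1997).

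Given measurable functions $\varphi_1,\dots,\varphi_L$ of a block, with values in $[-\infty,\infty]$, the \emph{pattern} of $(z_1,\dots,z_K)$ is the list of the outcomes ($<$, $=$ or $>$) of all comparisons among the $KL$ numbers $\varphi_i(z_k)$.

\begin{lem}\label{lem:pattern}
For every integer $N\ge2$, the total variation distance between the laws of the patterns of $Z$ and $\tilde Z$ is at most
\[
(KL)^2/N+\{3^{L^2}(2LN+1)^L\}^K\kappa .
\]
\end{lem}

\begin{proof}
Take the quantiles of orders $1/N,\dots,(N-1)/N$ of all the variables $\varphi_i(Z_1)$. They divide $[-\infty,\infty]$ into at most $2LN+1$ cells, namely these points and the complementary intervals. Each interval has probability at most $1/N$ under the law of each $\varphi_i(Z_1)$.

The \emph{type} of a block $z$ records the cells of $\varphi_1(z),\dots,\varphi_L(z)$ and the comparisons among these $L$ numbers. There are at most $3^{L^2}(2LN+1)^L$ types. By~\eqref{eq:kappa}, $Z$ and $\tilde Z$ can be coupled so that their vectors of types differ with probability at most the second term of the bound. If these vectors agree, so do the patterns, unless some $\varphi_i(\tilde Z_k)$ and $\varphi_j(\tilde Z_l)$ with $k\ne l$ lie in the same interval. By independence, this has probability at most $(KL)^2/N$.
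\end{proof}

\subsection{A common form for the discrepancies}

Let $(\Xi,\lambda)$ be a probability space. A \emph{profile} is a measurable function $Q:\Xi\times\R\to\R$ that is nondecreasing in its second argument and satisfies $Q(\xi,u+1)=Q(\xi,u)+1$. Equip $\mathcal S=\Xi\times(0,1)\times(0,\infty)$ with the measure $\mu=\lambda(d\xi)\,du\,2t\,dt$. For $s\in\R$, let $Q[s]$ be the function $(\xi,u,t)\mapsto Q(\xi,u+st)$ on $\mathcal S$. Put
\[
\Delta^+(Q,Q')=\mu\{Q[1]<Q'[0]\},\qquad \Delta(Q,Q')=\Delta^+(Q,Q')+\Delta^+(Q',Q).
\]

Both discrepancies in Condition~\ref{cond:D} have this form, and are finite. In case (ii), let $\Xi$ be a point, compose the quantile function with a fixed increasing bijection from $\R$ to $(0,1)$, and extend the result to a profile. This gives back~\eqref{eq:Delta}. In case (i), let $\xi=(\xi_i)$ be a standard normal sequence and $(e_i)$ an orthonormal basis. Put $\xi(v)=\sum_i\xi_i\langle v,e_i\rangle$, or $0$ if the series diverges, and $Q_z(\xi,u)=u+\xi\{V(z)\}$. Then
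\[
\Delta(Q_z,Q_{z'})=\Ex\big[\xi\{V(z)\}-\xi\{V(z')\}\big]^2=\|V(z)-V(z')\|^2 .
\]

\begin{lem}\label{lem:scale}
For profiles $Q,Q'$ and real numbers $s>s'$,
\begin{equation}\label{eq:scale}
\mu\{Q[s]<Q'[s']\}=(s-s')^{-2}\Delta^+(Q,Q').
\end{equation}
Moreover, $\Delta^{1/3}$ satisfies the triangle inequality.
\end{lem}

\begin{proof}
The indicator of the event in~\eqref{eq:scale} has period one in $u$. We may therefore shift $u$ by $s't$, and then rescale $t$ by $s-s'$. This proves~\eqref{eq:scale}.

Let $s\in(0,1)$. If $Q[1]<Q''[0]$, then $Q[1]<Q'[1-s]$ or $Q'[1-s]<Q''[0]$. If $Q''[1]<Q[0]$, then $Q''[1]<Q'[s]$ or $Q'[s]<Q[0]$. Hence, by~\eqref{eq:scale},
\[
\Delta(Q,Q'')\le s^{-2}\Delta(Q,Q')+(1-s)^{-2}\Delta(Q',Q'').
\]
The infimum of the right-hand side over $s$ is $\{\Delta(Q,Q')^{1/3}+\Delta(Q',Q'')^{1/3}\}^3$.
\end{proof}

The next lemma is the main step. Its sampling scheme is a weighted form of the min-wise sampling of Broder (1997).

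\begin{lem}\label{lem:sketch}
For every $\eps\in(0,1)$ there is an integer $L_0$, depending only on $\eps$ and $K$, with the following property. Let $D$ satisfy Condition~\ref{cond:D} and let $\nu$ be the law of a block. Then there are a random element $\omega$, jointly measurable functions $\varphi_i(\omega,z)$, $i\le L_0$, and a rule that maps the corresponding pattern to an output $\hat D$, either a matrix or the symbol $*$, such that:
\begin{enumerate}[(a)]
\item for all fixed $z_1,\dots,z_K$, $\Pr(\hat D\ne*\text{ and }|\hat D-\bar D|>\eps)\le\eps$;
\item if the blocks are i.i.d.\ with law $\nu$ and independent of $\omega$, then $\Pr(\hat D=*)\le\eps$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $e=\eps/(144K^3)$ and $R=\lceil2/\eps\rceil$. Let $Q_1,\dots,Q_K$ be the profiles of fixed blocks $z_1,\dots,z_K$. In the first two steps we also fix a reference block, with profile $Q_0$, and estimate $D/E$, where $E=\sum_{k=1}^K\Delta(Q_k,Q_0)$.

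\emph{Step 1: rounding.} For $s\in\{0,1\}$, let $A_k^s\subset\mathcal S$ be the set where $Q_k[s]$ lies outside the closed interval from $Q_0[s-e]$ to $Q_0[s+e]$. Define the rounded value $\check Q_k[s]$ to be $Q_k[s]$ on $A_k^s$ and $Q_0[s]$ elsewhere. Then $A_k^s=\{\check Q_k[s]\ne Q_0[s]\}$. Let $A_k=A_k^0\cup A_k^1$ and $A=\bigcup_kA_k$. By~\eqref{eq:scale}, $\mu(A_k^s)=e^{-2}\Delta(Q_k,Q_0)$, so that
\begin{equation}\label{eq:mass}
\sum_k\mu(A_k^0)=e^{-2}E,\qquad \mu(A)\le2e^{-2}E .
\end{equation}

For $k\ne l$, let $B_{kl}=\{\check Q_k[1]<\check Q_l[0]\}$. Since $Q_0[1]\ge Q_0[0]$, this is a subset of $A$. We compare it with $\{Q_k[1]<Q_l[0]\}$.
\begin{itemize}
\item On $A_k^1\cap A_l^0$, the two sets agree.
\item Outside $A_k^1\cup A_l^0$, both are empty, as $Q_k[1]\ge Q_0[1-e]\ge Q_0[e]\ge Q_l[0]$.
\item On $A_l^0\setminus A_k^1$, they can differ only where $Q_0[1-e]<Q_l[0]\le Q_0[1+e]$.
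\item On $A_k^1\setminus A_l^0$, they can differ only where $Q_0[-e]\le Q_k[1]<Q_0[e]$.
\end{itemize}
By~\eqref{eq:scale}, the last two events have measures $\Delta^+(Q_0,Q_l)$ and $\Delta^+(Q_k,Q_0)$, respectively, multiplied by $(1-e)^{-2}-(1+e)^{-2}\le8e$. Consequently,
\begin{equation}\label{eq:round}
|\mu(B_{kl})+\mu(B_{lk})-D_{kl}|\le8eE .
\end{equation}

\emph{Step 2: sampling.} Take a Poisson process on $\mathcal S\times(0,\infty)$ whose intensity is the product of $\mu$ and the Lebesgue measure. Call the two coordinates of a point its location and its label. The labels are almost surely distinct. Let $L$ be an integer, chosen below. Block $k$ lists the $L$ points with the smallest labels among those located in $A_k$. For each of them it reports five numbers: the label, and the values of $\check Q_k[0]$, $\check Q_k[1]$, $Q_0[0]$ and $Q_0[1]$ at the location. If the list does not exist, which almost surely happens exactly when $\mu(A_k)=0$, all these numbers are $+\infty$. Given the reference and the Poisson process, the numbers are functions of $z_k$ alone, and the functions are the same for all $k$. We add the constant function $+\infty$. The pattern then shows whether all lists are missing, that is, whether $E=0$.

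Suppose that $E>0$, and consider the $L$ points with the smallest labels among those located in $A$. Their locations are i.i.d.\ with law $\mu(\cdot\cap A)/\mu(A)$. Such a point is listed by block $k$ if and only if it is located in $A_k$. Comparing labels therefore identifies these $L$ points and the blocks that list each of them. If a block does not list one of them, its rounded values there are $Q_0[0]$ and $Q_0[1]$, and these have been reported by a block that does. Hence the pattern determines the proportions $\hat a_k$ and $\hat b_{kl}$ of the $L$ locations that fall in $A_k^0$ and in $B_{kl}$. Put
\[
H_{kl}=\frac{\hat b_{kl}+\hat b_{lk}}{e^2\sum_i\hat a_i}\quad(k\ne l),\qquad H_{kk}=0,
\]
with $H=0$ if the denominator vanishes. By~\eqref{eq:mass} and~\eqref{eq:round}, replacing the proportions by their expectations gives a number within $8e$ of $D_{kl}/E$. By~\eqref{eq:mass}, the expectation of $\sum_i\hat a_i$ is at least $1/2$. Chebyshev's inequality thus provides an $L$, depending only on $\eps$ and $K$, such that
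\begin{equation}\label{eq:accurate}
|H-D/E|\le9K^2e=\eps/(16K)
\end{equation}
with probability at least $1-\eps/(2R)$.

\emph{Step 3: choice of the reference.} Let $\omega$ consist of $R$ independent references with law $\nu$ and $R$ independent Poisson processes, and carry out Step~2 for each pair. This uses $L_0=5LR+1$ functions. If $E=0$ for some reference, output $\hat D=0$. This is correct, because $D=0$ by Lemma~\ref{lem:scale}. Otherwise, output $\bar H$ for the first reference with $|H|\ge1/(8K)$, and output $*$ if there is none.

With probability at least $1-\eps/2$, \eqref{eq:accurate} holds for all references with $E>0$. On this event, $|H|\ge1/(8K)$ implies $D\ne0$ and
\[
|\bar H-\bar D|\le2|H-D/E|/|H|\le\eps .
\]
This proves (a).

In the setting of (b), $Q_2$ and the $R$ references are i.i.d.\ given $Q_1$. Hence, with probability at least $1-1/(R+1)\ge1-\eps/2$, some reference satisfies $\Delta(Q_0,Q_1)\le D_{12}$. For that reference, Lemma~\ref{lem:scale} gives $\Delta(Q_0,Q_k)\le8\max_{i,l}D_{il}\le4|D|$ for all $k$. So either $E=0$ or $|D/E|\ge1/(4K)$. In the second case, \eqref{eq:accurate} implies $|H|\ge1/(8K)$. This proves (b).
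\end{proof}

\subsection{Estimation error within a block}

Under Condition~\ref{cond:alt} with $K\ge4/\theta$ and $n\ge K^2$, we have $m\ge2$, and each block meets at most two regimes. Call a block \emph{mixed} if it meets two.

\begin{lem}\label{lem:noise}
In this setting, let $P$ be the law of the regime in which block $k$ starts, with marginal quantile function $Q$ and autocopulas $C^{(h)}$. There is a random variable $N_k\ge0$ such that
\[
\Delta(Q_{Z_k},Q)^{1/2}+\Big(\sum_{h\ge2}w_h^2\|C_{Z_k}^{(h)}-C^{(h)}\|_2^2\Big)^{1/2}\le N_k+C\delta\,\1(\text{block $k$ is mixed}).
\]
If all regimes belong to $\M(a)$, then $\Ex N_k\le C\rho_m(a)$. If they are ergodic and do not depend on $n$, then $\Ex N_k\to0$ as $m\to\infty$. The constants depend only on the weights.
\end{lem}

\begin{proof}
Write $\hat Q$, $\hat F^{(h)}$, $\hat C^{(h)}$ and $\hat G=\hat F^{(1)}$ for the empirical quantities of the block. Let $G$ be the margin of $P$, let $C^{(1)}(u)=u$, and let $Q$ act on vectors coordinatewise. For $1\le h\le m/2$, put $x_h=\|\hat F^{(h)}\circ Q-C^{(h)}\|_2$. By~\eqref{eq:cvm}, $\Delta(\hat Q,Q)=x_1^2$.

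\emph{Step 1: removing the ranks.} Let $j_1,j_2,\dots$ be the sizes of the jumps of $\hat G$. Then $\|\hat G\circ\hat Q-C^{(1)}\|_2^2=\sum_ij_i^3/3$. On the other hand, $|\hat G\{Q(u)\}-u|$ is at least the distance from $u$ to the range of $\hat G$, so $x_1^2\ge\sum_ij_i^3/12$. Thus $\|\hat G\circ\hat Q-\hat G\circ Q\|_2\le3x_1$. Since $|\hat F^{(h)}(y)-\hat F^{(h)}(y')|\le2\sum_i|\hat G(y_i)-\hat G(y_i')|$, we obtain
\[
\|\hat C^{(h)}-C^{(h)}\|_2\le x_h+6hx_1 .
\]

\emph{Step 2: separating the regimes.} Let $Y_t=(X_t,\dots,X_{t+h-1})$. Let $\Sigma_h(u)$ be the sum of the centered indicators $\1\{Y_t\le Q(u)\}-\Pr\{Y_t\le Q(u)\}$ over the windows of the block that lie in its first regime. If the block is mixed, let primes refer to its second regime and define $\Sigma_h'$ likewise, with the same $Q$. Otherwise put $\Sigma_h'=0$. Fewer than $h$ windows meet both regimes. Moreover, since copulas are $1$-Lipschitz in each argument,
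\[
\|F'^{(h)}\circ Q-C'^{(h)}\|_2\le h\,\|G'\circ Q-C^{(1)}\|_2\le h\delta .
\]
Therefore, with $e_h=2m^{-1}(h+\|\Sigma_h\|_2+\|\Sigma_h'\|_2)$,
\[
x_h\le e_h+\big(\|C'^{(h)}-C^{(h)}\|_2+h\delta\big)\1(\text{block $k$ is mixed}).
\]
The first claim follows with
\[
N_k=e_1+\sum_{2\le h\le m/2}w_h(e_h+6he_1)+\sum_{h>m/2}w_h .
\]
The $e_h$ are uniformly bounded. For fixed ergodic regimes and fixed $h$, the mean ergodic theorem gives $\Ex e_h\to0$, uniformly in the numbers of terms in $\Sigma_h$ and $\Sigma_h'$, which are at most $m$. Hence $\Ex N_k\to0$ by dominated convergence.

\emph{Step 3: a scalar inequality.} We use a standard martingale approximation. Let $(\zeta_t)$ be stationary with $|\zeta_t|\le1$ and mixing coefficients $\alpha_i^\zeta$, where $\alpha_0^\zeta=1$. Then, for $m'\le m$ and $q\ge1$,
\begin{equation}\label{eq:scalar}
\Ex\Big|\sum_{t=1}^{m'}(\zeta_t-\Ex\zeta_t)\Big|\le4\Big(m\sum_{i<q}\alpha_i^\zeta\Big)^{1/2}+4m\alpha_q^\zeta .
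\end{equation}
To see this, cut the sum into consecutive sums $S_l$ of $q_l$ terms, where $q_l=q$ except possibly for a shorter last one. Let $\mathcal F_l$ be generated by the variables up to the $l$th group. The covariance inequality for bounded variables (Rio, 2017, Chapter~1) gives
\[
\Ex S_l^2\le8q_l\sum_{i<q}\alpha_i^\zeta,\qquad \Ex|\Ex(S_l\mid\mathcal F_{l-2})|\le4q_l\alpha_q^\zeta .
\]
The variables $S_l-\Ex(S_l\mid\mathcal F_{l-2})$ with even $l$ are orthogonal, and so are those with odd $l$. This proves~\eqref{eq:scalar}.

\emph{Step 4: passing to the $L^2$ norm.} For $y\in\R^h$, the set $\{u:y\le Q(u)\}$ is the box $\prod_i[G(y_i),1]$, up to a null set. Let $\mathbb W(y)$ be the mass given to that box by a Gaussian white noise independent of the data, in the version with continuous paths. The indicators of these boxes can be covered by $(1+h/x^2)^h$ balls of radius $x$ in $L^2$, so Dudley's entropy bound gives $\Ex\sup_y|\mathbb W(y)|\le Ch$.

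Given the data, $\sum_t\{\mathbb W(Y_t)-\int\mathbb W\,dF^{(h)}\}$ is centered normal with variance $\|\Sigma_h\|_2^2$, where the sum is over the windows in $\Sigma_h$ and $F^{(h)}$ is their d.f. Given $\mathbb W$, its absolute mean can be bounded by~\eqref{eq:scalar}, with $q+h-1$ in place of $q$. As the mixing coefficient of $(Y_t)$ at lag $i$ is at most $a_{\max(i-h+1,0)}$, optimizing over $q$ gives
\[
m^{-1}\Ex\|\Sigma_h\|_2\le Ch^{3/2}\rho_m(a).
\]
The same bound holds for $\Sigma_h'$. Finally, $\rho_m(a)\ge1/m$ and $\sum_{h>m/2}w_h\le2m^{-1}\sum_hhw_h$. Hence $\Ex N_k\le C\rho_m(a)$.
\end{proof}

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:decouple}]
We may assume $\eps<1$. Apply Lemma~\ref{lem:sketch} to each discrepancy, with $\eps'=\eps/(8r)$ in place of $\eps$, with $\nu$ the law of $Z_1$, and with auxiliary randomness independent of the blocks. Let $\hat\Phi$ be the vector of the $r$ outputs, and put $\Psi(\hat\Phi)=0$ if one of them is $*$.

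Given the auxiliary randomness, $\hat\Phi$ is determined by the pattern of $rL_0$ functions. In Lemma~\ref{lem:pattern}, choose first $N$ and then $\kappa^*$, both depending only on $\eps,K,r$, so that the laws of $\hat\Phi(Z)$ and $\hat\Phi(\tilde Z)$ are within $\eps'$ in total variation. By Lemma~\ref{lem:sketch}(b), the symbol $*$ occurs with probability at most $r\eps'$ for $\tilde Z$, and hence at most $(r+1)\eps'$ for $Z$.

Lemma~\ref{lem:sketch}(a) holds for every fixed input, so it applies to both $Z$ and $\tilde Z$. In both cases, $\Ex|\Psi(\Phi)-\Psi(\hat\Phi)|$ is at most $2r\eps'$ plus the probability of $*$. Altogether,
\[
|\Ex\Psi\{\Phi(Z)\}-\Ex\Psi\{\Phi(\tilde Z)\}|\le(3r+1)\eps'+\eps'+3r\eps'\le\eps . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:level}]
The blocks are identically distributed. Splitting off one block at a time in~\eqref{eq:kappa} gives $\kappa\le(K-1)\alpha_g$.

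For matrices $A_1,\dots,A_r$, let $\Psi_\gamma(A_1,\dots,A_r)$ be the probability that Steps~2--4 return a value at most $\gamma$ when applied to the array $K\max_k|c_k^\top A_j^\pi c_k|+\eta U_{j,\pi}$. Then $\Pr(\hat p_n\le\gamma)=\Ex\Psi_\gamma\{\Phi(Z)\}$. Replacing $A_j$ by $A_j'$ shifts each of $K!$ independent uniform variables by at most $K|A_j-A_j'|$. This changes the law of the array by at most $K!K\eta^{-1}|A_j-A_j'|$ in total variation. So $\Psi_\gamma$ is Lipschitz with constant $K!K/\eta$, whatever $\gamma$ and $\psi$.

By Theorem~\ref{thm:decouple}, it remains to check that $\hat p_n$ is uniform when the blocks are i.i.d. In that case, for each permutation $\sigma$, the arrays $\{T_j(\sigma\pi)\}_{j,\pi}$ and $\{T_j(\pi)\}_{j,\pi}$ have the same law. Hence so do $\{W(\sigma\pi)\}_\pi$ and $\{W(\pi)\}_\pi$. The law of $\hat p_n$ is therefore unchanged if the identity in Step~4 is replaced by an independent uniform permutation. After this replacement, $\hat p_n$ is uniform conditionally on $W$.
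\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $K\ge4/\theta$ and $n\ge K^2$. Let $i(k)$ be the regime in which block $k$ starts, and let $v\in\R^J$ be the vector of the proportions of blocks starting in each regime. At least $\theta K-2$ blocks start in each regime, so $v_i\ge\theta/2$. Also, $J\le1/\theta$, and fewer than $J$ blocks are mixed.

Choose $j\in\{1,2\}$ such that $\delta=\max_{i,i'}d_j(P_i,P_{i'})$. Put
\[
\Lambda_{ii'}=d_j(P_i,P_{i'})^2/\delta^2,\qquad A_{kl}=\Lambda_{i(k)i(l)},\qquad D=D_j/\delta^2 .
\]
The matrix $\Lambda$ is symmetric and nonnegative, with zero diagonal and largest entry one. Consider the event $\Omega=\{\max_kN_k\le\lambda\delta\}$, where $\lambda\in(0,1)$. On $\Omega$, Lemmas~\ref{lem:scale} and~\ref{lem:noise} show that all entries of $D$ are bounded by a constant depending only on the weights, and that $|D_{kl}^{1/3}-A_{kl}^{1/3}|\le2\lambda^{2/3}$ if neither block is mixed. Choose $\lambda$, depending only on $K$, so that the latter implies $|D_{kl}-A_{kl}|\le1/K$. Then, on $\Omega$,
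\begin{equation}\label{eq:DA}
|D-A|\le C_1K,\qquad |D|\le K^2+C_1K,
\end{equation}
where $C_1$ depends only on $\theta$ and the weights. We show that $\hat p_n\le\gamma$ on $\Omega$ if $K$ is large.

Let $S^\pi(k)\in\R^J$ have entries $\#\{l\le k:i(\pi(l))=i\}-kv_i$, so that $c_k^\top A^\pi c_k=S^\pi(k)^\top\Lambda S^\pi(k)$. By the inequality of Hoeffding (1963) for sampling without replacement, all entries of all the $S^\pi(k)$ are at most $K^{3/4}$ in absolute value, except for a proportion at most $\epsilon_K=2\theta^{-1}Ke^{-2\sqrt K}$ of the permutations. For the other permutations,
\begin{equation}\label{eq:perm}
\max_k|c_k^\top A^\pi c_k|\le\theta^{-2}K^{3/2}.
\end{equation}

Next consider the identity. With $e_i$ the $i$th unit vector of $\R^J$,
\[
\sum_iv_i(e_i-v)^\top\Lambda(e_i-v)=-v^\top\Lambda v\le-\theta^2/2 ,
\]
so $|(e_i-v)^\top\Lambda(e_i-v)|\ge\theta^2/2$ for some $i$. Along the blocks starting in that regime, $S^{\id}(k)$ moves by $e_i-v$ at each step, and there are at least $2l$ such steps, where $l=\ip{\theta K/4}$. A second difference of $k\mapsto c_k^\top Ac_k$ with step $l$ therefore has absolute value at least $l^2\theta^2$. It follows that
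\begin{equation}\label{eq:obs}
\max_k|c_k^\top Ac_k|\ge\theta^2\ip{\theta K/4}^2/4 .
\end{equation}

By~\eqref{eq:DA} and~\eqref{eq:obs}, if $K$ is large enough in terms of $\theta$ and the weights, then $T(D)-T(D^\pi)>1\ge\eta$ for all $\pi$ satisfying~\eqref{eq:perm}. Hence $p_j(\id)\le\epsilon_K$. Now $W(\pi)\ge W(\id)$ implies $p_1(\pi)p_2(\pi)\le\epsilon_K$, and so $\min\{p_1(\pi),p_2(\pi)\}\le\epsilon_K^{1/2}$. This holds for a proportion at most $2\epsilon_K^{1/2}$ of the permutations. Thus $\hat p_n\le2\epsilon_K^{1/2}\le\gamma$ on $\Omega$ for $K\ge K_0$.

By Markov's inequality, $\Pr(\hat p_n>\gamma)\le\sum_k\Ex N_k/(\lambda\delta)$. Both claims follow from Lemma~\ref{lem:noise}, since $m\ge n/(4K)$ and $\rho_m(a)\le(n/m)^{1/2}\rho_n(a)$.
\end{proof}

We will use the following fact several times. If two random elements are conditionally independent given an event of probability at least $1-x$, then
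\begin{equation}\label{eq:3x}
\text{their joint law is within $3x$ of the product of their laws in total variation.}
\end{equation}
Indeed, conditioning on the event changes the joint law and each marginal law by at most $x$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell$ range over $1,2,4,\dots$, and put $\nu_1=(1+a_1-a_2)/3$ and $\nu_\ell=(a_\ell-a_{2\ell})/3$ for $\ell\ge2$. Then $\sum_\ell\nu_\ell\le2/3$. Independently for each $t\in\Z$ and each $\ell$, place a Poisson number, with mean $\nu_\ell/\ell$, of bursts covering $\{t,\dots,t+\ell-1\}$. Let $X_t=U_t+B_t$, where $B_t$ indicates that $t$ is covered and the $U_t$ are i.i.d.\ standard uniform, independent of the bursts. Let $P$ be the law of this series.

For $i\ge1$, the expected number of bursts covering both $0$ and $i$ is at most $\sum_{\ell>i}\nu_\ell\le a_i/3$. Given that there is none, $(X_t)_{t\le0}$ and $(X_t)_{t\ge i}$ are independent. So $\beta_i\le a_i$ by~\eqref{eq:3x}. This remains true if the $\nu_\ell$ are decreased.

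Write $S(q)=\sum_{i<q}a_i$. Let $q$ be the smallest power of two with $nS(q)\le q^2$, and let $S=S(q)$. As $n\ge2$, we have $q\ge2$ and $nS\ge nS(q/2)>q^2/4$. Since also $a_q\le S/q$, it follows that $\rho_n(a)\le3S/q$. Summation by parts gives
\[
A:=\sum_\ell\nu_\ell\min(\ell,q)=\frac13\Big(1+a_1+\sum_{2\le\ell\le q}\frac{\ell a_\ell}2\Big),
\]
and the monotonicity of $a$ yields $S/6\le A\le S$.

Mark each burst of length $\ell$ independently with probability $s_\ell=s\min(\ell/q,1)$. Define the alternative sample by ignoring the marked bursts at all times after $\tau=\ip{n/2}$. Its second half is a stretch from the law $P'$ obtained by replacing $\nu_\ell$ with $\nu_\ell(1-s_\ell)$. The probabilities that a given time is covered under $P$ and under $P'$ differ by
\[
x\ge e^{-2/3}\sum_\ell\nu_\ell s_\ell=e^{-2/3}sA/q\ge e^{-2/3}s\rho_n(a)/18 .
\]
A direct computation gives $d_1(P,P')=x/\sqrt3\ge s\rho_n(a)/64$.

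A marked burst covers both $\tau$ and $\tau+1$ with probability at most $\sum_\ell\nu_\ell s_\ell\le s$. Outside this event, the alternative sample coincides with the one obtained by deleting the marked bursts that start in $\{\tau+1,\dots,n\}$. The Kullback--Leibler divergence of the thinned Poisson counts from the original ones is at most
\[
n\sum_\ell\frac{\nu_\ell}{\ell}s_\ell^2\le\frac{ns^2A}{q^2}\le s^2 .
\]
By Pinsker's inequality, the total variation distance between the two samples is at most $2s$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eff}]
For fixed $K$, the limiting matrix is almost surely nonzero, and the functions $\Psi_\gamma$ in the proof of Theorem~\ref{thm:level} are continuous. So $\hat p_n$ converges weakly to the p-value computed from $V_k=Y_k$.

Let $K\to\infty$. With $Y_\bullet$ the average of the $Y_k$, the denominator $\sum_k\|Y_k-Y_\bullet\|^2$ of $T$ tends to $\sigma^2=\Ex\|\mathbb B(1)\|^2$ in probability, and the unpermuted statistic tends to $S_f/\sigma^2$. Let $\pi,\pi'$ be independent uniform permutations, and consider the two polygonal processes of permuted centered partial sums. Their drift parts are uniformly Lipschitz and have second moment $O(1/K)$ at each point, so they tend to zero uniformly in probability. Given $\pi$ and $\pi'$, their remaining parts are jointly Gaussian, and each is distributed as the polygonal interpolation of $\mathbb B(s)-s\mathbb B(1)$. Their cross-covariance at $(k/K,l/K)$ is the covariance operator of $\mathbb B(1)$ multiplied by
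\[
K^{-1}\#\big(\pi\{1,\dots,k\}\cap\pi'\{1,\dots,l\}\big)-kl/K^2,
\]
which has mean zero and variance $O(1/K)$.

The two permuted statistics thus converge jointly to independent copies of $S_0/\sigma^2$. This variable has a continuous d.f., by the argument in the proof of Proposition~3.3 of BFK. As in Hoeffding (1952), a second-moment computation shows that the permutation d.f.\ converges to that d.f., uniformly in probability. The perturbations are at most $\eta\to0$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
All three constructions have the form
\[
X_t^{(j)}=N_t+\sum_{i=1}^j\eps_iB_t^{(i)},\qquad X_t=\lim_{j\to\infty}X_t^{(j)},
\]
where the $N_t$ are i.i.d.\ standard normal and the $B^{(i)}$ are $\{0,1\}$-valued processes, independent of each other and of $(N_t)$. At stage $j$, we put $\eps_j=2^{-j}/n_{j-1}$, where $n_0=1$, and then choose a sample size $n_j>n_{j-1}$ and the process $B^{(j)}$. Conditioning on the $B^{(i)}$ shows that the samples of size $n_j$ from $X$ and from $X^{(j)}$ are within $n_j\sum_{i>j}\eps_i\le2^{-j}$ in total variation. It therefore suffices to bound $\Ex\chi_{n_j}$ from below under $X^{(j)}$.

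In (a) and (b), we take $B_t^{(j)}=b_j(t/n_j)$, where $b_j$ is a stationary random step function on $\R$ that does not depend on $n_j$. Let $\pi_j$ be the probability that the restriction of $b_j$ to $[0,1]$ is of the kind for which consistency is assumed. If $X^{(j-1)}$ is stationary and finitely dependent, Fatou's lemma gives an $n_j$ for which $\Ex\chi_{n_j}\ge\pi_j-2^{-j}$ under $X^{(j)}$. Below, $A(s)$ is the time elapsed at $s$ since the last point of a homogeneous Poisson process on $\R$.

(a) Take intensity $1/j$, and let $b_j(s)$ be the parity of $\ip{\min\{A(s),j^2\}}$. Then $B_t^{(j)}$ is a function of the Poisson configurations in finitely many of the intervals $((i-1)/n_j,i/n_j]$, $i\le t$. Hence each $X^{(j)}$ is stationary and finitely dependent, and $X$ has the required representation. With probability tending to one, there is no point in $(0,1]$ and $A(0)\le j^2-1$. In that case, $b_j$ almost surely has a single jump in $[0,1]$, at $\lceil A(0)\rceil-A(0)$. This position is asymptotically uniform on $(0,1)$, so $\pi_j\to1-2\theta$.

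(b) Take intensity $j$ and $b_j(s)=\1\{A(s)<j^{-3}\}$. With probability tending to one, $b_j(0)=0$ and there is a point in $(0,1)$, so $\pi_j\to1$. Each $B^{(j)}$ is finitely dependent. Given that $(-j^{-3},0]$ contains no point, the past and the future of $b_j$ are independent. By~\eqref{eq:3x}, $\beta_q(B^{(j)})\le3j^{-2}$ for all $q\ge1$. The coefficients $\beta_q$ are subadditive over independent sequences (Bradley, 2005, Section~5). Hence $\beta_q(X)\le\sum_j\beta_q(B^{(j)})\to0$ by dominated convergence.

(c) At stage $j$, consider stationary alternating renewal processes of zeros and ones. Each run of zeros consists of $h$ steps followed by an \emph{idle} period, whose length is geometric on $\{1,2,\dots\}$ with mean $2^j$. The runs of ones have length
\begin{itemize}
\item $h$, for a process $B^\circ$;
\item $h+1$, for a process $B'$;
\item $h+M$ with probability $1/M$ and $h$ otherwise, for a process $B^M$.
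\end{itemize}
For $B'$ and $B^M$, the mean cycle length is $\mu_j=2h+1+2^j$. Put $x_j=(2h+1)/\mu_j$, a summable sequence. Each of the three processes is a function of a finite irreducible aperiodic Markov chain with a single idle state, whose probability is at least $1-x_j$. Its coefficients $\beta_q$ therefore decrease geometrically, and are at most $3x_j$ by~\eqref{eq:3x}.

The processes $B'$ and $B^M$ have the same $h$-dimensional laws. Indeed, all runs have length at least $h$, so a switch inside a window of length $h$ determines the window. A switch of a given kind at a given place has probability $1/\mu_j$ for both processes, and both have mean $(h+1)/\mu_j$.

Let $\tau=\ip{n/2}$. We may thus couple $B^M$ and $B'$ so that they agree on $\{\tau-h+2,\dots,\tau\}$ and are conditionally independent given these common values. Let $B^{(j)}$ follow $B^M$ up to time $\tau$ and $B'$ afterwards. Each of its windows of length $h$ is a window of $B^M$ or of $B'$. By independence of the components, $X$ then satisfies $H_0^{(h)}$ for every $n$. Its halves are stretches from two fixed stationary series, which are absolutely regular by the argument used in (b).

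It remains to choose $n_j$ and $M$. Replace $B^{(j)}$ in $X^{(j)}$, for the moment, by $B^\circ$ up to time $\tau$ followed by an independent $B'$. The halves of this sample are stretches from two fixed stationary series with geometrically decreasing $\beta_q$. Their margins are continuous and distinct, since $\Ex B_t^\circ=h/(\mu_j-1)<\Ex B_t'$. By consistency, we can choose $n_j$ so that the rejection probability is at least $1-2^{-j}$.

The common values in the coupling are all zero with probability at least $1-x_j$. By~\eqref{eq:3x}, $B^{(j)}$ is therefore within $3x_j$ in total variation of $B^M$ followed by an independent $B'$. As $M\to\infty$, the probability that time $1$ lies in a long run of $B^M$ tends to $1/\mu_j$. Given that it does not, the state at time $1$ converges in law to that of $B^\circ$, and the probability that a long run starts by time $n_j$ tends to zero. For $M$ large, the laws of $B^M$ and $B^\circ$ on $\{1,\dots,n_j\}$ are thus within $2x_j$. With this choice, $\Ex\chi_{n_j}\ge1-2^{-j}-5x_j$ under $X^{(j)}$, which completes the proof.
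\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bahadur, R.~R. and Savage, L.~J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\item Berbee, H.~C.~P. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Mathematisch Centrum, Amsterdam.
\item Bradley, R.~C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.
\item Broder, A.~Z. (1997). On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}, 21--29. IEEE.
\item B\"ucher, A., Fermanian, J.-D. and Kojadinovic, I. (2019). Combining cumulative sum change-point detection tests for assessing the stationarity of univariate time series. \emph{J. Time Series Anal.} 40, 124--150. arXiv:1709.02673.
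\item Cai, L., Xu, M. and Zhou, Z. (2026). Distributional change point analysis: high dimensionality, nonstationary dependence, and computational constraints. arXiv:2611.22422.
\item Canay, I.~A., Romano, J.~P. and Shaikh, A.~M. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.
\item Davydov, Yu.~A. (1973). Mixing conditions for Markov chains. \emph{Theory Probab. Appl.} 18, 312--328.
\item Deb, N. and Mukherjee, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.
\item Dehling, H. (1983). A note on a theorem of Berkes and Philipp. \emph{Z. Wahrsch. Verw. Gebiete} 62, 39--42.
\item Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. \emph{Ann. Math. Statist.} 23, 169--192.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
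\item Ibragimov, R. and M\"uller, U.~K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econom. Statist.} 28, 453--468.
\item Inoue, A. (2001). Testing for distributional change in time series. \emph{Econometric Theory} 17, 156--187.
\item Kirch, C. (2007). Block permutation principles for the change analysis of dependent data. \emph{J. Statist. Plann. Inference} 137, 2453--2474.
\item Kushilevitz, E. and Nisan, N. (1997). \emph{Communication Complexity}. Cambridge University Press.
\item Lehmann, E.~L. (1951). Consistency and unbiasedness of certain nonparametric tests. \emph{Ann. Math. Statist.} 22, 165--179.
\item Pesarin, F. (2001). \emph{Multivariate Permutation Tests}. Wiley, Chichester.
\item Politis, D.~N. and Romano, J.~P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.
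\item Preu{\ss}, P., Vetter, M. and Dette, H. (2013). A test for stationarity based on empirical processes. \emph{Bernoulli} 19, 2715--2749.
\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, Berlin.
\item Ryabko, D. (2010). Discrimination between B-processes is impossible. \emph{J. Theoret. Probab.} 23, 565--575.
\item Ryabko, D. and Ryabko, B. (2010). Nonparametric statistical inference for ergodic processes. \emph{IEEE Trans. Inform. Theory} 56, 1430--1435.
\item Shao, X. and Zhang, X. (2010). Testing for change points in time series. \emph{J. Amer. Statist. Assoc.} 105, 1228--1240.
\item Yao, S. (2026). Independence is not always consistently testable. arXiv:2608.07860.
\item Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 94--116.
\end{list}

\end{document}
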